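\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,booktabs}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{cor}[theorem]{\bf Corollary}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{\bf MC2BF: Maneuver Cone Control Barrier Function and the Largest Safe Set Around a Constant-Velocity Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shifted collision-cone control barrier function (SC3BF) shows that a kinematic bicycle may close on a constant-velocity obstacle at some nonzero rate. It leaves open how much approach is safe, and its guarantee covers one obstacle and assumes a speed range that is not enforced. We propose the \emph{maneuver-cone CBF} (MC2BF), which tests a target velocity along the path that reaches it at full steering and full acceleration or braking. For any number of constant-velocity disks, its quadratic program is always feasible, and inputs satisfying its constraints keep the safe set invariant and the speed in range. For one disk of speed at most $\min(v_{\max},\sqrt{\ell_r a_{\max}}/\beta_{\max})$, we prove that this set contains every state from which collision can be avoided under the input and speed limits. For one faster disk, the barrier underestimates the best achievable clearance by at most $\frac23\ell_r\beta_{\max}^2$, about $1$~cm for the SC3BF vehicle. These results use the small-slip model of SC3BF. Without that approximation, the corresponding maneuvers give the largest safe set for one disk of any constant velocity.
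\end{abstract}

\section{Introduction}

A safety filter for a vehicle among moving obstacles should exclude the states from which a collision is inevitable, and as few others as possible. Control Barrier Functions (CBFs) \cite{ames} turn a safe set into input constraints for a quadratic program (QP), but do not say which set to use. The largest choice is the viability kernel, the complement of the inevitable collision states \cite{fraichard}. It is usually approximated on a grid \cite{mitchell} or replaced by a smaller set with a convenient formula.

One line of work takes this formula from the velocity obstacle \cite{fiorini}. The Collision-Cone CBF (C3BF) \cite{thontepu} forbids all collision courses, and the Dynamic Parabolic CBF (DPCBF) \cite{park} admits some, given a minimum speed and a clearance margin. Kashiri and Yaz{\i}c{\i}o\u{g}lu \cite{sc3bf} removed these two assumptions with SC3BF, which shifts the cone by an \emph{allowance}. They proved that a small enough allowance makes the QP feasible, and that its constraints preserve the safe set. None of these results says how far its safe set is from the kernel.

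Another line builds the barrier from the predicted outcome of an evasive maneuver \cite{squires,chen}. Feasibility is then immediate, because the maneuver itself satisfies the constraints. However, such a barrier rejects every state that only some other input could save.

We show that, for the bicycle, a simple family of maneuvers avoids this loss. The resulting barrier is the \emph{maneuver-cone CBF} (MC2BF). All obstacles in this paper are disks with known constant velocities. We make three contributions:
\begin{enumerate}
\item For the small-slip model of \cite{sc3bf}, we give a QP that is feasible at every state, and prove that its constraints preserve safety and the speed limits for any number of obstacles.
\item For one obstacle below an explicit speed bound, we prove that the safe set equals the viability kernel. Above the bound, the loss in clearance is at most $\frac23\ell_r\beta_{\max}^2$. For the bicycle without the small-slip approximation, we obtain the one-obstacle kernel at every obstacle speed. This is our main result.
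\item We compare with SC3BF analytically. It rejects safe states arbitrarily far from the obstacle. At both exponents evaluated in \cite{sc3bf} and every positive gain, it also accepts states with an inevitable collision once there are two moving obstacles.
\end{enumerate}

\section{Background}

\subsection{Control Barrier Functions and the CBF-QP}

For a system $\dot x=f(x)+g(x)u$ with $u\in\mathcal U$, a barrier function $h$ describes the safe set $\{h\ge0\}$. The CBF-QP returns the input in $\mathcal U$ nearest to a nominal one among those with $\dot h\ge-\alpha(h)$ \cite{ames}. Here $\alpha$ is an extended class-$\mathcal K$ function: it is continuous and strictly increasing, with $\alpha(0)=0$. Our barrier is only Lipschitz, so we prove invariance directly. We write $(y)_+=\max(y,0)$ and take $\sgn 0=0$.

\subsection{Bicycle Dynamics, Obstacle Model, and Viability Kernel}

Let $\bm p$ be the center of mass, $\theta\in\mathbb R$ the heading, $v$ the speed and $\ell_r>0$ the rear-axle distance. Set $\bm e(\theta)=(\cos\theta,\sin\theta)^\top$ and $\bm e^\perp(\theta)=\bm e(\theta+\pi/2)$, with the argument omitted at the current heading. With acceleration $a$ and slip angle $\beta$ as inputs, the kinematic bicycle \cite{polack} is
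\begin{equation}
\dot{\bm p}=v\,\bm e(\theta+\beta),\quad \dot\theta=\tfrac{v}{\ell_r}\sin\beta,\quad \dot v=a .
\label{eq:full}
\end{equation}
Unless stated otherwise, we follow \cite{thontepu,park,sc3bf} in using its small-slip form
\begin{equation}
\dot{\bm p}=v(\bm e+\beta\bm e^\perp),\quad \dot\theta=\tfrac{v}{\ell_r}\beta,\quad \dot v=a .
\label{eq:model}
\end{equation}
The input $\bm u=(a,\beta)^\top$ lies in $\mathcal U=\{|a|\le a_{\max},\ |\beta|\le b\}$, where $a_{\max}>0$ and $b:=\beta_{\max}\in(0,\pi/2)$. With $k:=b/\ell_r$, the rear axle $\bm q:=\bm p-\ell_r\bm e$ satisfies
\begin{equation}
\dot{\bm q}=v\bm e,\qquad |\dot\theta|\le kv .
\label{eq:rear}
\end{equation}
The speed range is $[v_{\min},v_{\max}]$, with $0\le v_{\min}\le v_{\max}$ and $v_{\max}>0$. The setting of \cite{sc3bf} is $v_{\min}=0$. An input signal is \emph{admissible} if it is measurable, takes values in $\mathcal U$ and keeps $v$ in this range.

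Obstacle $i\in\{1,\dots,N\}$ has center $\bm p_i$, combined safety radius $r_i>0$ and constant velocity $\bm v_i$, with $\|\bm v_i\|\le v_{o,\max}$. Its distance is $\rho_i=\|\bm p-\bm p_i\|$. A state $x$ consists of $\bm p$, $\theta$, a speed in range and the obstacle centers. The \emph{viability kernel} $\mathcal V$ is the set of states from which some admissible input keeps $\rho_i\ge r_i$ for all $i$ and all $t\ge0$. For $N=1$ we write $\bm p_o,\bm v_o,r,\rho$, and define the \emph{best clearance}
\begin{equation}
V(x):=\sup_{\bm u(\cdot)\ \text{admissible}}\ \inf_{t\ge0}\ \rho(t)-r .
\end{equation}

\subsection{Related Work: Velocity-Space and Maneuver-Based CBFs}

Let $d=\sqrt{\rho^2-r^2}$, and let $\Delta v_\parallel,\Delta v_\perp$ be the components of $v\bm e-\bm v_o$ along and across $\bm p_o-\bm p$. The SC3BF safe set $\mathcal C$ consists of the states with $\rho\ge r$ and
\begin{equation}
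-r\Delta v_\parallel+d\,|\Delta v_\perp|+r\kappa d^{\,p}v^2\ge0 ,
\label{eq:sc3bf}
\end{equation}
where $\kappa\ge0$ and $p\ge1$. For $p=1$ and small $\kappa>0$, \cite{sc3bf} proves feasibility of its QP at the states of $\mathcal C$ with $v\in[0,v_{\max}]$. The feasible input may drive $v$ out of this range.

The braking barrier of \cite{han} likewise has a conditional guarantee for one obstacle, and its authors note that it can conflict with the speed floor. The barrier of \cite{sah} handles maneuvering obstacles, which we do not, through a conservative inner approximation of the safe states.

The closest exact results are for constant speed. Merz \cite{merz} studied the turns that maximize the miss distance of two ships. Trende and \"Ogren \cite{trende} found the maximal invariant set of a Dubins car facing a moving half-plane, and optimize over the half-planes that support an obstacle. Their maximality is relative to the half-plane rather than the obstacle. Our Lemma~\ref{lem:half} is its counterpart with acceleration, speed limits and slip. The rest of Appendix~\ref{app:max} passes from the half-plane to the disk.

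The ingredients of our controller are known. Testing a command along the trajectory it produces is the idea of \cite{wilkie,berg}. Barriers given by a maneuver's closest approach appear in \cite{squires}, rates taken at a fixed future time in \cite{chen}, and parameterized backup policies in \cite{freire}. A turn shared by several obstacles is used in \cite{trende}, and turn and speed maneuvers with straight tails serve as fallbacks in \cite{han}. What we add is the proof that such maneuvers recover the bicycle's one-obstacle kernel, under the conditions of Theorem~\ref{thm:max}, and explicit constraints that remain valid for these discontinuous maneuvers.

\section{Proposed Method}

\subsection{Proposed Barrier Function}

A \emph{maneuver} $m=(\bar\theta,\bar v)\in\mathbb R\times[v_{\min},v_{\max}]$ drives the heading and the speed toward the targets $\bar\theta$ and $\bar v$ at full rate, and holds each once it is reached. With $\sigma:=\sgn(\bar\theta-\theta)$, its input is
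\begin{equation}
\bm u_m=(a_m,\beta_m)^\top:=\bigl(a_{\max}\sgn(\bar v-v),\ \sigma b\bigr)^\top .
\label{eq:um}
\end{equation}
The turn takes a path length $L:=|\bar\theta-\theta|/k$. After a horizon $\tau\ge0$, the time spent changing speed, the path length, the heading and the position are, by \eqref{eq:rear},
\begin{equation}
\begin{aligned}
\tau_a&=\min\bigl(\tau,\ |\bar v-v|/a_{\max}\bigr),\\
s_\tau&=v\tau+a_m\tau_a(\tau-\tau_a/2),\\
\theta_\tau&=\theta+\sigma k\min(s_\tau,L),\\
\bm P_\tau&=\bm q+\tfrac{\sigma}{k}(\bm e^\perp-\bm e_\tau^\perp)+\bigl((s_\tau-L)_++\ell_r\bigr)\bm e_\tau ,
\end{aligned}
\label{eq:pred}
\end{equation}
where $\bm e_\tau=\bm e(\theta_\tau)$ and $\bm e_\tau^\perp=\bm e^\perp(\theta_\tau)$.

\medskip\noindent\textbf{MC2BF.} For each obstacle $i$ let
\begin{equation}
h_{i,m}(x):=\min_{\tau\ge0}\|\bm P_\tau-\bm p_i-\tau\bm v_i\|-r_i .
\label{eq:barrier}
\end{equation}
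Call $m$ \emph{clear} at $x$ if $h_{i,m}(x)\ge0$ for all $i$, and let $\mathcal S$ be the set of states at which some maneuver is clear.
\medskip

The minimum is attained because $\bm P_\tau$ is affine in $\tau$ for large $\tau$. The maneuver $m=(\theta,v)$ keeps the current velocity and gives the collision-cone test, so $\mathcal S$ contains the C3BF safe set. Maneuvers are admissible, so $\mathcal S\subseteq\mathcal V$.

A maneuver is \emph{extreme} if $|\bar\theta-\theta|\le\pi$ and $\bar v\in\{v_{\min},v_{\max}\}$. For $N=1$ we set
\begin{equation}
h(x):=\max_{m\ \text{extreme}}h_{1,m}(x).
\label{eq:h}
\end{equation}
This maximum is attained, since $h_{1,m}$ is an infimum of continuous functions of $\bar\theta$ and so is upper semicontinuous.

\subsection{Proposed Controller}

The controller stores one maneuver $m$, shared by all obstacles. Let $\tau_i$ be any minimizer in \eqref{eq:barrier}. Let $\bm n_i$ be the unit vector along $\bm P_{\tau_i}-\bm p_i-\tau_i\bm v_i$, or zero if that vector vanishes. Appendix~\ref{app:rate} shows that a deviation $\bm u-\bm u_m$ moves the prediction through the $2\times2$ matrix
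\begin{equation}
\bm J_\chi(\tau):=\Bigl[\,\tau_a(\bm e_\tau+\chi\sigma b\,\bm e_\tau^\perp)\ \ \ \tfrac{\sigma v}{b}(\bm e_\tau-\bm e)+\chi v\bm e_\tau^\perp\Bigr].
\label{eq:J}
\end{equation}
The index $\chi\in X(\tau)$ records whether the turn is still under way: $X(\tau)$ is $\{1\}$ if $s_\tau<L$, $\{0\}$ if $s_\tau>L$, and $\{0,1\}$ if $s_\tau=L$. The controller is
\begin{equation}
\begin{aligned}
\bm u^*=\ &\arg\min_{\bm u\in\mathcal U}\ \|\bm u-\bm u_{\rm nom}\|^2\\
\text{s.t. }\ &\bm n_i^\top\bm J_\chi(\tau_i)(\bm u-\bm u_m)\ge-\alpha\bigl((h_{i,m})_+\bigr)\\
&\qquad\text{for all } i \text{ and all }\chi\in X(\tau_i),\\
&a\ge0\ \text{ if } v\le v_{\min},\qquad a\le0\ \text{ if } v\ge v_{\max}.
\end{aligned}
\label{eq:qp}
\end{equation}
This QP has two variables and at most two rows per obstacle, and needs no separate rule at contact. The speed rows are stated for all real $v$, so that staying in range is a conclusion rather than an assumption.

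The stored maneuver is selected at times $0=t_0<t_1<\cdots$, finitely many in each bounded interval. The only requirement is that it be clear when selected.

\subsection{Main Results}

Feasibility needs no condition on the parameters or on the number of obstacles.

\begin{prop}[Feasibility]
\label{prop:feas}
The program \eqref{eq:qp} is feasible for every $N$, every state, every maneuver and every extended class-$\mathcal K$ function $\alpha$.
\end{prop}

\emph{Proof:} The input $\bm u_m\in\mathcal U$ makes the left side of each obstacle row zero, and the right side is nonpositive. It meets the speed rows because $\bar v$ is in range. \hfill$\blacksquare$

\begin{theorem}[Safety]
\label{thm:safe}
Consider \eqref{eq:model} with any number of constant-velocity obstacles, and let $x(0)\in\mathcal S$. Suppose that each stored maneuver is clear when selected, and that the input satisfies the constraints of \eqref{eq:qp} at almost every time. Then, for all $t\ge0$, the speed is in range and the stored maneuver is clear. In particular, $x(t)\in\mathcal S$ and $\rho_i(t)\ge r_i$ for all $i$.
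\end{theorem}

\emph{Proof:} See Appendix~\ref{app:safe}.

The old maneuver is therefore still clear at each selection time, so a valid selection always exists. The next theorem compares $\mathcal S$ with what arbitrary admissible inputs can achieve.

\begin{theorem}[Maximality]
\label{thm:max}
Consider one constant-velocity obstacle.
\begin{enumerate}
\item[(i)] For the model \eqref{eq:model}, if
\begin{equation}
\|\bm v_o\|\le\min\Bigl(v_{\max},\ \frac{\sqrt{\ell_r a_{\max}}}{b}\Bigr),
\label{eq:R}
\end{equation}
then $h=V$ and $\mathcal S=\{h\ge0\}=\mathcal V$.
\item[(ii)] For the model \eqref{eq:model} and every $\bm v_o$, we have $h\le V\le h+\varepsilon$, where
\begin{equation}
\varepsilon:=2\ell_r\Bigl(1-\frac{\arctan b}{b}\Bigr)\le\tfrac23\ell_rb^2 .
\label{eq:eps}
\end{equation}
\item[(iii)] For the model \eqref{eq:full}, let the maneuvers use the acceleration $a_m$ and the slip angle $\bar\theta-\theta$ clipped to $[-b,b]$. Define $h$, $\mathcal S$, $V$ and $\mathcal V$ from the trajectories of \eqref{eq:full}. Then $h=V$ and $\mathcal S=\mathcal V$ for every $\bm v_o$.
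\end{enumerate}
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:max}.

Under \eqref{eq:R}, whenever any controller avoids the obstacle forever within the input and speed limits, its whole trajectory lies in $\mathcal S$. This applies to DPCBF and to SC3BF with every allowance. Part (iii) concerns the safe set only, as \eqref{eq:full} is not affine in $\beta$.

Maximality also lets the filter pass every input that keeps a prescribed clearance. Put $M:=(6+4b)v_{\max}$.

\begin{cor}[No needless intervention]
\label{cor:pass}
Consider \eqref{eq:model} with one obstacle satisfying \eqref{eq:R}. Let $\delta>0$ and $\alpha(\delta/2)\ge M$. Select a maximizer of \eqref{eq:h} at time $0$ and then at intervals of at most $\delta/(2M)$. If $\bm u_{\rm nom}(\cdot)$ is admissible and keeps $\rho\ge r+\delta$ for all time, then $\bm u^*=\bm u_{\rm nom}$ almost everywhere along its trajectory.
\end{cor}

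\emph{Proof:} See Appendix~\ref{app:safe}.

\subsection{Choosing the Maneuver}

Safety does not require solving \eqref{eq:h}. Any finite list of candidates will do, provided it includes the stored maneuver. For one obstacle, the proof of Theorem~\ref{thm:max} uses only the rule
\begin{equation}
\bar v=\begin{cases}v_{\max}&\text{if }\bm e(\bar\theta)^\top\bm v_o>0,\\ v_{\min}&\text{otherwise.}\end{cases}
\label{eq:rule}
\end{equation}
Under \eqref{eq:R}, the best clearance is thus a maximum over one angle of a minimum over one time of an explicit function.

As in \cite{sc3bf}, the safety theorem concerns trajectories that satisfy the constraints. Since $\bm u^*$ can be discontinuous, we do not claim that the continuous-time closed loop has a solution. A sampled implementation avoids this question by checking before committing, as in \cite{gatekeeper}. It holds $\bm u^*$ for one period if the resulting motion is admissible, is collision-free and ends with $m$ clear, and otherwise follows $m$ for that period. The remainder of a clear maneuver is clear, so by induction this is safe on $\mathcal S$ for every sampling period.

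\section{Evaluation}

\subsection{Setup and Metrics}

The comparison is analytical. It concerns which states are accepted, and makes no claim about reaching a goal. For numerical values we use those of \cite{sc3bf}: $a_{\max}=5$~m/s$^2$, $b=0.28$, $\ell_r=0.2$~m, $v\in[0,3.5]$~m/s and the enforced radius $r=1.05$~m. Then \eqref{eq:R} covers obstacle speeds up to $3.5$~m/s, against the $1.2$~m/s simulated there, and $\varepsilon\approx1$~cm.

We measure the smallest gap $\rho-r$ accepted when the robot heads straight at a static obstacle. By \eqref{eq:sc3bf}, SC3BF requires $\kappa d^{\,p}v\ge1$ for $v>0$. For MC2BF, two maneuvers give upper bounds. Straight braking is clear if $\rho-r\ge v^2/(2a_{\max})$. Braking at full steering keeps $\bm p$ on a circle of radius $R=\sqrt{k^{-2}+\ell_r^2}$ about $\bm q+\sigma\bm e^\perp/k$, and is clear if $(\rho+\ell_r)^2+k^{-2}\ge(r+R)^2$.

\subsection{Results}

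\begin{table}[t]
\centering
\caption{Smallest accepted gap (m), head-on to a static obstacle. The SC3BF gains are those certified in \cite{sc3bf}.}
\label{tab:gap}
\footnotesize
\begin{tabular}{lcccc}
\toprule
Speed $v$ (m/s) & 0.5 & 1 & 2 & 3.5\\
\midrule
SC3BF, $p=1$, $\kappa=0.18$ & 10.11 & 4.60 & 1.92 & 0.85\\
SC3BF, $p=1.2$, $\kappa=0.1672$ & 6.93 & 3.51 & 1.65 & 0.83\\
\midrule
MC2BF (upper bound) & 0.025 & 0.10 & 0.40 & 0.40\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:gap} lists the gaps. As $v\to0$, the SC3BF gap diverges while ours tends to zero. We do not claim maximality for several obstacles, but $\mathcal S$ still contains every state at which they subtend a small total angle, whatever the current velocity.

\begin{prop}[Distant obstacles]
\label{prop:far}
Let $D:=4/k+2\ell_r+v_{\max}^2/(2a_{\max})$. Then $x\in\mathcal S$ whenever $\rho_i>r_i+D$ for all $i$ and
\[
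\sum_{i=1}^N\arcsin\frac{r_i+D}{\rho_i}<\frac{\pi(v_{\max}^2-v_{\min}^2)}{(v_{\max}+v_{o,\max})^2}.
\]
\end{prop}

\emph{Proof:} See Appendix~\ref{app:compare}.

Finally, Theorem~\ref{thm:safe} could not have been obtained for the SC3BF safe set by adding speed rows, or one row per obstacle, to its QP.

\begin{prop}[Limits of the shifted cone]
\label{prop:limits}
Let $v_{\min}=0$ and $\kappa>0$. In each case below, some state satisfies \eqref{eq:sc3bf} for every obstacle and yet lies outside $\mathcal V$:
\begin{enumerate}
\item[(a)] $N=1$, $p\ge1$, $r>\ell_r$ and $v_{o,\max}>v_{\max}$;
\item[(b)] $N=2$, $1\le p<3/2$, $r_1=r_2=r$ and $v_{o,\max}>0$.
\end{enumerate}
\end{prop}

\emph{Proof:} See Appendix~\ref{app:compare}.

This does not contradict the proposition and theorem of \cite{sc3bf}, which concern one obstacle and allow $a>0$ at $v=v_{\max}$.

\section{Conclusion}

MC2BF replaces the allowance of the shifted cone by a test of explicit maneuvers. On the small-slip bicycle, its QP is always feasible, and its constraints preserve safety and the speed limits among any number of constant-velocity disks. For one disk satisfying \eqref{eq:R}, its safe set is the viability kernel. For one faster disk it loses at most $\frac23\ell_r\beta_{\max}^2$ of clearance, and without the small-slip approximation the corresponding maneuvers lose nothing. We leave open the exact small-slip kernel when \eqref{eq:R} fails, and the kernels for several or maneuvering obstacles.

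\appendices

\section{Rates of the Prediction and of the Barrier}
\label{app:rate}

This appendix shows that the rows of \eqref{eq:qp} bound the rate of the barrier from below. We write $\Delta a=a-a_m$ and $\Delta\beta=\beta-\beta_m$.

\begin{lemma}
\label{lem:rate}
Fix $m$, $i$ and an admissible input, and let $\eta(t):=h_{i,m}(x(t))$. Then $\eta$ is Lipschitz. At almost every $t$ with $\eta(t)>-r_i$, and for every minimizer $\tau$ in \eqref{eq:barrier} with its unit vector $\bm n_i$,
\begin{equation}
\dot\eta\ \ge\ \min_{\chi\in X(\tau)}\bm n_i^\top\bm J_\chi(\tau)(\bm u-\bm u_m).
\label{eq:rate}
\end{equation}
Moreover, $\|\bm J_\chi(\tau)(\bm u-\bm u_m)\|\le M$ for all $\bm u\in\mathcal U$.
\end{lemma}

\begin{proof}
\emph{Regularity.} For $s\ge0$, let $\Theta(\theta,s)$ be the point of $[\theta-ks,\theta+ks]$ nearest to $\bar\theta$, and let $\bm I(\theta,s):=\int_0^s\bm e(\Theta(\theta,s'))\,ds'$. Then
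\[
\bm P_\tau=\bm q+\bm I(\theta,s_\tau)+\ell_r\bm e\bigl(\Theta(\theta,s_\tau)\bigr).
\]
The functions $\bm I$ and $s_\tau$ have the continuous partial derivatives
\[
\begin{aligned}
\partial_s\bm I&=\bm e(\Theta),&\partial_\theta\bm I&=\tfrac{\sigma}{k}\bigl(\bm e(\Theta)-\bm e\bigr),\\
\partial_vs_\tau&=\tau_a,&\partial_\tau s_\tau&=v+a_m\tau_a .
\end{aligned}
\]
Since $\Theta$ is Lipschitz and $\tau_a\le v_{\max}/a_{\max}$, the prediction $\bm P_\tau$ is Lipschitz in the state, uniformly in $\tau$. Hence $h_{i,m}$ and $\eta$ are Lipschitz.

\emph{A fixed future time.} Take $t>0$ at which $x$ and $\eta$ are differentiable, \eqref{eq:model} holds and $\eta>-r_i$. For $t'\le t$, let $\bm\Pi(t')$ be the position predicted from $x(t')$ with horizon $t+\tau-t'$, and let $s(t')$ be the corresponding path length. Then
\[
\eta(t')\le\|\bm\Pi(t')-\bm p_i(t+\tau)\|-r_i ,
\]
with equality at $t'=t$. So $\dot\eta\ge\bm n_i^\top\dot{\bm\Pi}$, where dots now denote left derivatives at $t$. We compute $\dot{\bm\Pi}$ term by term.

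\emph{The rear axle.} We have $\dot s=\tau_a\Delta a-v$, so
\[
\begin{aligned}
\dot{\bm q}+\dot{\bm I}&=v\bm e+(\tau_a\Delta a-v)\bm e_\tau+\tfrac{\sigma v\beta}{b}(\bm e_\tau-\bm e)\\
&=\tau_a\bm e_\tau\Delta a+\tfrac{\sigma v}{b}(\bm e_\tau-\bm e)\Delta\beta .
\end{aligned}
\]
The second line uses $\sigma\beta_m=b$ if $\sigma\ne0$, and $\bm e_\tau=\bm e$ if $\sigma=0$.

\emph{The heading.} If $\sigma\neq0$, then $\Theta=\sigma\min(\sigma\theta+ks,\sigma\bar\theta)$ near $t$. Its left derivative is that of a branch attaining the minimum. So, for some $\chi\in X(\tau)$,
\[
\ell_r\dot\Theta=\chi\ell_r(\dot\theta+\sigma k\dot s)=\chi(v\Delta\beta+\sigma b\tau_a\Delta a).
\]
If $\sigma=0$, then $0\in X(\tau)$, and we claim that $\dot\Theta=0$. When $s_\tau>0$, this holds because $\Theta=\bar\theta$ near $t$. When $s_\tau=0$, we have $\tau_a=0$, so $s(t')=v(t-t')+o(t-t')$. By \eqref{eq:rear},
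\[
|\Theta-\bar\theta|=\bigl(|\theta(t')-\bar\theta|-ks(t')\bigr)_+=o(t-t'),
\]
which proves the claim.

Adding $\ell_r\dot\Theta\,\bm e_\tau^\perp$ to the rate of the rear axle gives $\dot{\bm\Pi}=\bm J_\chi(\tau)(\bm u-\bm u_m)$ for some $\chi\in X(\tau)$, and hence \eqref{eq:rate}.

Finally, $|\Delta a|\le2a_{\max}$ and $|\Delta\beta|\le2b$. The two columns of \eqref{eq:J} therefore contribute at most $2(1+b)v_{\max}$ and $(4+2b)v_{\max}$, whose sum is $M$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:safe} and Corollary~\ref{cor:pass}}
\label{app:safe}

We first show that the input is admissible, so that Lemma~\ref{lem:rate} applies, and then that the stored maneuver stays clear.

\emph{Step 1: the speed.} By the speed rows, $(v-v_{\max})_+$ and $(v_{\min}-v)_+$ have nonpositive derivatives almost everywhere. Both are absolutely continuous and start at zero, so they remain zero.

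\emph{Step 2: the barrier.} Let $m$ be selected at $t_j$, and let $\eta=h_{i,m}\circ x$, so that $\eta(t_j)\ge0$. Suppose that $\eta$ becomes negative while $m$ is stored. By continuity there are $t'<t''$ in that period with $\eta(t')=0$ and $-r_i<\eta<0$ on $(t',t'']$. On this interval the rows of obstacle $i$ have right side zero, so \eqref{eq:rate} gives $\dot\eta\ge0$ almost everywhere. As $\eta$ is Lipschitz, $\eta(t'')\ge0$, a contradiction.

Thus $m$ is clear up to and including the next selection time. Taking $\tau=0$ in \eqref{eq:barrier} gives $\rho_i-r_i\ge h_{i,m}\ge0$. \hfill$\blacksquare$

\emph{Proof of the corollary.} Along the nominal trajectory $V\ge\delta$. By Theorem~\ref{thm:max}(i), $\eta\ge\delta$ at each selection time. Lemma~\ref{lem:rate} gives $\dot\eta\ge-M$ while $\eta>-r$, so $\eta\ge\delta/2$ until the next selection. Then $\alpha(\eta)\ge M$, and every $\bm u\in\mathcal U$ satisfies the obstacle rows. The speed rows hold almost everywhere, since $\dot v=0$ almost everywhere on each level set of $v$. So $\bm u_{\rm nom}$ is feasible, and therefore optimal, at almost every time. \hfill$\blacksquare$

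\section{Proof of Theorem~\ref{thm:max}}
\label{app:max}

We must replace an arbitrary admissible input by an extreme maneuver with the same clearance, or nearly the same. Appendix~\ref{app:half} shows that an extreme maneuver is optimal for staying in a half-plane that moves with the obstacle. Appendix~\ref{app:find} finds a half-plane that a given trajectory respects until it can remain there for good. Appendix~\ref{app:complete} combines the two, and Appendix~\ref{app:full} treats \eqref{eq:full}.

Let $\bm z:=\bm p-\bm p_o$. For a unit vector $\bm n$, let $\omega:=\bm n^\top\bm v_o$, and let $\phi\in[0,\pi]$ be the angle between $\bm e$ and $\bm n$. Along a trajectory, $\phi$ is Lipschitz with $|\dot\phi|\le kv$, and
\begin{equation}
\bm n^\top\bm z=\bm n^\top(\bm q-\bm p_o)+\ell_r\cos\phi .
\label{eq:nz}
\end{equation}
With $G(\phi):=\cos\phi+b\sin\phi$, this gives almost everywhere
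\begin{equation}
\bm n^\top\dot{\bm z}=v\cos\phi-\omega-\ell_r\dot\phi\sin\phi\ \le\ vG(\phi)-\omega .
\label{eq:nzdot}
\end{equation}
To \emph{steer toward} $\bm n$ is to use $\beta_m$ with $\bm e(\bar\theta)=\bm n$ and $|\bar\theta-\theta|\le\pi$. Then $\dot\phi=-kv$ while $\phi>0$, and \eqref{eq:nzdot} holds with equality.

\subsection{The Best Maneuver for a Half-Plane}
\label{app:half}

\begin{lemma}
\label{lem:half}
Fix an initial state and a unit vector $\bm n$. The extreme maneuver that steers toward $\bm n$, with the target speed \eqref{eq:rule}, maximizes $\inf_{t\ge0}\bm n^\top\bm z(t)$ over all admissible inputs.
\end{lemma}

\begin{proof}
Take any admissible input, and let $s(t):=\int_0^tv$ and $\Phi(s):=(\phi(0)-ks)_+$. Then $\phi(t)\ge\Phi(s(t))$. The cosine decreases on $[0,\pi]$, so \eqref{eq:rear} and \eqref{eq:nz} give
\begin{equation}
\bm n^\top\bm z(t)\le\Gamma(s(t))-\omega t ,
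\label{eq:Gamma}
\end{equation}
where
\[
\Gamma(s):=\bm n^\top(\bm q(0)-\bm p_o(0))+\int_0^s\!\cos\Phi(s')\,ds'+\ell_r\cos\Phi(s).
\]
Steering toward $\bm n$ gives equality, so the maneuver has the value $\Gamma(s_\tau)-\omega\tau$ at time $\tau$. We fix $\tau$ and compare the two trajectories at equal path length.

If $\omega\le0$, the maneuver brakes, so $s(\tau)\ge s_\tau$. Hence $s(t)=s_\tau$ for some $t\le\tau$, and $-\omega t\le-\omega\tau$.

If $\omega>0$, the maneuver accelerates, so $s(\tau)\le s_\tau$. If $s$ stays below $s_\tau$ forever, the robot stays in a bounded region and $\bm n^\top\bm z\to-\infty$. Otherwise $s(t)=s_\tau$ for some $t\ge\tau$, and again $-\omega t\le-\omega\tau$.

In each case $\inf_t\bm n^\top\bm z(t)\le\Gamma(s_\tau)-\omega\tau$. Taking the infimum over $\tau$ finishes the proof.
\end{proof}

\subsection{Finding the Half-Plane}
\label{app:find}

In the next lemma, $y$ stands for the separation in direction $\bm n$, and $\gamma$ for the fastest rate at which it can grow. We write $S^1$ for the unit circle.

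\begin{lemma}
\label{lem:sep}
Let $y$ and $\gamma$ be continuous on $[0,\infty)\times S^1$. Suppose that each $y(\cdot,\bm n)$ is locally Lipschitz, with $\partial_ty\le\gamma$ almost everywhere. Suppose also that $y(t,\hat{\bm n}(t))\ge\varrho$ for all $t$, for some continuous $\hat{\bm n}:[0,\infty)\to S^1$. Then some $\bm n$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $y(t,\bm n)\ge\varrho$ for all $t\ge0$;
\item[(b)] for some $T\ge0$, $y(\cdot,\bm n)\ge\varrho$ on $[0,T]$ and $\gamma(T,\bm n)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (b) holds for no $\bm n$, and let
\[
A:=\{t\ge0:\ y(t',\hat{\bm n}(t))\ge\varrho\ \text{ for all } t'\in[0,t]\}.
\]
This set contains $0$ and is closed by continuity. We show that it is open in $[0,\infty)$.

Let $t\in A$. Since (b) fails for every $T\le t$, we have $\gamma<0$ on the compact set $[0,t]\times\{\hat{\bm n}(t)\}$. By continuity, $\gamma<0$ on $[0,t'']\times\{\hat{\bm n}(t'')\}$ for all $t''$ near $t$. Then $y(\cdot,\hat{\bm n}(t''))$ decreases on $[0,t'']$ and ends at a value of at least $\varrho$, so $t''\in A$.

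Hence $A=[0,\infty)$. Any limit point of $\hat{\bm n}(1),\hat{\bm n}(2),\dots$ then satisfies (a).
\end{proof}

In case (b) we must continue the trajectory after time $T$. The difficulty is that $G$ can exceed $1$: slip gives a temporary gain in speed along $\bm n$, which fades as the turn ends. Condition \eqref{eq:R} lets acceleration replace it.

\begin{lemma}
\label{lem:stay}
Suppose that, at some state, either $v\min(G(\phi),1)\ge\omega$, or \eqref{eq:R} holds and $vG(\phi)\ge\omega$. Then some admissible input keeps $\bm n^\top\bm z$ nondecreasing from that state onward.
\end{lemma}

\begin{proof}
We steer toward $\bm n$, so it suffices to maintain $vG\ge\omega$. Since $G(\phi)=\sqrt{1+b^2}\cos(\phi-\arctan b)$, we have $G\ge1$ exactly on $[0,2\arctan b]$, and $G$ decreases on the rest of $[0,\pi]$. Thus $\min(G,1)$ is nondecreasing in time. Under the first hypothesis, holding the speed constant is therefore enough.

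If only the second hypothesis holds, then $G>1$ and $v<\omega\le v_{\max}$, and $G\ge1$ from then on. We apply $a=a_{\max}$ until $v=\omega$, and then hold the speed. During the acceleration, $G'\le b$ and $-kv\le\dot\phi\le0$ give
\[
\tfrac{d}{dt}(vG)\ge a_{\max}-kbv^2\ge a_{\max}-b^2\|\bm v_o\|^2/\ell_r\ge0 .
\]
Afterward, $vG\ge v=\omega$.
\end{proof}

\subsection{Completing the Proof for the Small-Slip Model}
\label{app:complete}

Maneuvers are admissible, so $h\le V$. For the reverse bounds, take any admissible input and let $\varrho:=\inf_t\rho(t)$. It suffices to show $h\ge\varrho-r$ in part (i), and $h\ge\varrho-r-\varepsilon$ in part (ii). Both are trivial if $\varrho=0$. Otherwise $\hat{\bm n}:=\bm z/\rho$ is continuous, and $\hat{\bm n}^\top\bm z\ge\varrho$.

\emph{Part (i).} By \eqref{eq:nzdot}, Lemma~\ref{lem:sep} applies to $y=\bm n^\top\bm z$ and $\gamma=vG(\phi)-\omega$. In case (a) we keep the input. In case (b) we keep it until time $T$, and then switch to the input of Lemma~\ref{lem:stay}. Either way, an admissible input achieves $\bm n^\top\bm z\ge\varrho$ for all time. By Lemma~\ref{lem:half}, so does an extreme maneuver. Since $\|\bm z\|\ge\bm n^\top\bm z$, we obtain $h\ge\varrho-r$.

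Thus $h=V$. It follows that $\mathcal V\subseteq\{h\ge0\}\subseteq\mathcal S\subseteq\mathcal V$.

\emph{Part (ii).} We add to $y$ the distance that slip has yet to provide,
\[
\psi(\phi):=\frac1k\int_0^\phi\bigl(G(\phi')-1\bigr)_+\,d\phi' .
\]
At $\phi_1=2\arctan b$ we have $\sin\phi_1+b(1-\cos\phi_1)=2b$. Hence
\[
0\le\psi\le\psi(\phi_1)=(2b-\phi_1)/k=\varepsilon .
\]
The inequality in \eqref{eq:eps} follows from $\arctan b\ge b-b^3/3$. For $y:=\bm n^\top\bm z+\psi(\phi)$, \eqref{eq:nzdot} gives
\[
\partial_ty=v\cos\phi-\omega-\tfrac1k\bigl[b\sin\phi-(G-1)_+\bigr]\dot\phi .
\]
The bracket is nonnegative, because $G-1\le b\sin\phi$ and $\sin\phi\ge0$. With $\dot\phi\ge-kv$ we get
\[
\partial_ty\le v\min(G,1)-\omega=:\gamma .
\]
Since $\psi\ge0$, Lemma~\ref{lem:sep} applies to this pair. Wherever $y\ge\varrho$ we have $\bm n^\top\bm z\ge\varrho-\varepsilon$. In case (b), the first hypothesis of Lemma~\ref{lem:stay} holds at time $T$, and it does not require \eqref{eq:R}. So an admissible input achieves $\bm n^\top\bm z\ge\varrho-\varepsilon$ for all time, and Lemma~\ref{lem:half} gives $h\ge\varrho-r-\varepsilon$.

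\subsection{The Model Without the Small-Slip Approximation}
\label{app:full}

For \eqref{eq:full}, put $k_0:=\sin b/\ell_r$ and $G_0(\phi):=\cos((\phi-b)_+)$, which is nonincreasing on $[0,\pi]$. Every admissible input has $|\dot\phi|\le k_0v$. Its direction of motion makes an angle of at least $(\phi-b)_+$ with $\bm n$, so
\begin{equation}
\bm n^\top\dot{\bm z}\le vG_0(\phi)-\omega\le vG_0\bigl((\phi(0)-k_0s)_+\bigr)-\omega .
\label{eq:fullrate}
\end{equation}
Clipped steering toward $\bm n$ attains both bounds. Indeed, it has $\dot\phi=-k_0v$ while $\phi>b$, and afterward keeps $\phi\le b$ and $\dot{\bm p}=v\bm n$.

Integrating gives \eqref{eq:Gamma}, with equality for the maneuver, where now
\[
\Gamma(s)=\bm n^\top\bm z(0)+\int_0^sG_0\bigl((\phi(0)-k_0s')_+\bigr)\,ds' .
\]
The rest of the proof of Lemma~\ref{lem:half} does not depend on the form of $\Gamma$, so that lemma holds for \eqref{eq:full}.

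If $vG_0(\phi)\ge\omega$ at some state, clipped steering at constant speed preserves this inequality, because $\phi$ does not increase. This replaces Lemma~\ref{lem:stay}, with no condition on $\bm v_o$. The argument of part (i), with $\gamma=vG_0(\phi)-\omega$, now proves part (iii). \hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:far} and~\ref{prop:limits}}
\label{app:compare}

\emph{Distant obstacles.} Take $|\bar\theta-\theta|\le\pi$, and put $\bar{\bm e}=\bm e(\bar\theta)$ and $\bar{\bm v}=\bar v\bar{\bm e}$. In the notation of Appendix~\ref{app:rate},
\[
\bm P_\tau-\bm p-\tau\bar{\bm v}=\ell_r(\bm e_\tau-\bm e)+(\bm I-s_\tau\bar{\bm e})+(s_\tau-\bar v\tau)\bar{\bm e}.
\]
The three terms have norms at most $2\ell_r$, $\frac1k\int_0^\pi2\sin(\phi/2)\,d\phi=4/k$ and $v_{\max}^2/(2a_{\max})$, which sum to $D$. So the maneuver is clear if, for each $i$, the ray $\bm p+\tau(\bar{\bm v}-\bm v_i)$ misses the disk of radius $r_i+D$ about $\bm p_i$.

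The targets excluded by obstacle $i$ lie in a sector with apex $\bm v_i$, radius $w:=v_{\max}+v_{o,\max}$ and half-angle $\xi_i:=\arcsin((r_i+D)/\rho_i)$. Its area is $\xi_iw^2$. By hypothesis, these areas sum to less than $\pi(v_{\max}^2-v_{\min}^2)$, the area of all targets. Some target therefore remains. \hfill$\blacksquare$

\emph{The shifted cone, case (a).} Take $v=v_{\max}$ and $\bm p-\bm p_o=r\bm e+d\bm e^\perp$ with $d>0$. For $\delta>0$, set
\[
t_*:=\frac{r-\ell_r}{v_{\max}+\delta},\qquad \bm v_o:=\frac{\bm q-\bm p_o}{t_*}.
\]
Then $\bm e^\top\bm v_o=v_{\max}+\delta$, and $\|\bm v_o\|\to v_{\max}$ as $d,\delta\to0$. So $\|\bm v_o\|\le v_{o,\max}$ for small $d$ and $\delta$.

The components of $\rho\bm e$ along and across the line of sight are $-r$ and $\pm d$. Therefore
\[
-r\Delta v_\parallel+d|\Delta v_\perp|\ge\rho\,\bm e^\top(v\bm e-\bm v_o)=-\rho\delta ,
\]
and \eqref{eq:sc3bf} holds once $\delta\le r\kappa d^{\,p}v_{\max}^2/\rho$. At time $t_*$ the obstacle is centered at $\bm q(0)$. By \eqref{eq:rear}, every admissible input gives $\rho(t_*)\le v_{\max}t_*+\ell_r<r$.

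\emph{Case (b).} Start at the origin with $\theta=0$ and speed $v_0:=\frac12\min(v_{\max},v_{o,\max})$. Place the obstacles at $(0,\pm\rho)$ with velocities $(v_0,\mp c)$, where $c=\kappa d^{\,p}v_0^2$. For small $d>0$ their speeds are at most $v_{o,\max}$. Each has $\Delta v_\parallel=c$ and $\Delta v_\perp=0$, so \eqref{eq:sc3bf} holds with equality.

Let $g:=\rho-r$, so that $d^2=2rg+g^2$, and let $t_*:=2g/c=O(d^{\,2-p})$. At time $t_*$ the centers are at $(v_0t_*,\pm(r-g))$. Write the robot's position at that time as $(v_0t_*+E_1,E_2)$.

By \eqref{eq:model}, $\dot{\bm p}=(v_0+O(t),O(1))^\top$, uniformly over admissible inputs. So $E_2=O(t_*)$, and $E_1=O(t_*^2)=o(d)$ because $p<3/2$. For small $d$ we have $|E_2|\le r-g$, and the squared distance to the nearer center is at most
\[
E_1^2+(r-g)^2=r^2-d^2+o(d^2)<r^2 .
\]
Hence every admissible input collides. \hfill$\blacksquare$

\end{document}
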